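# The Limit of Latent Anchors: An Exact Rank Threshold for Separable Nonnegative CANDELINC with Large Cubical Cores

Claude

*Autonomous unpublished manuscript*

## Abstract

Separable nonnegative CANDELINC identifies a Tucker decomposition by writing its core as a sum of $R$ rank-one terms, some of which are *latent anchors*. For an order-$N$ core of side $K$, the original guarantee holds almost everywhere and requires $2R\le N(K-1)+1$. This paper determines the largest $R$ at which any decomposition in the model is unique. For $N\ge3$ and $K\ge32^N$, it is exactly $K^{N-1}+K-1$. At every rank from $K$ to this value, we construct a sparse core whose decomposition is unique for all factor matrices sufficiently close to separable, including strictly positive ones. One rank later, the model first contains every nonnegative Tucker tensor of this core size, and nothing in it is unique. The threshold exceeds the maximal nonnegative rank, so no uniqueness theorem for the canonical polyadic (CP) decomposition can reach it. Near the threshold, the cores must be nongeneric, and we prove that some restriction on the factor matrices is also necessary.

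## 1. Introduction

The factors of a nonnegative Tucker decomposition are often read as topics, communities, or sources. This reading is justified only if the tensor determines them. The usual guarantees require separable or sufficiently scattered factor matrices, which must contain zeros (Agterberg & Zhang, 2025; Saha et al., 2026). Another approach prescribes zeros in the core and considers only decompositions that share them (Kiers et al., 1997).

Hood & Schein (2026) instead add latent anchors to the nnCANDELINC model of Alexandrov et al. (2022). For a core of order $N$ and side $K$, they prove uniqueness almost everywhere when $2R\le N(K-1)+1$. Their proof recovers the rank-one terms by Kruskal's theorem (Kruskal, 1977), and only then uses the anchors to read off the Tucker factors.

Any stronger CP theorem can be substituted in that proof, but this route has two limits. Generic results (Qi et al., 2016; Massarenti & Mella, 2024) cannot pass the parameter count $K^N/(N(K-1)+1)\approx K^{N-1}/N$. Deterministic results include the criterion of Lovitz & Petrov (2023), its strengthening for nonnegative tensors by Wang & Yuan (2026a), and the exact test of Wang & Yuan (2026b). These cannot pass $K^{N-1}$, because a unique nonnegative CP decomposition has minimal length and the maximal nonnegative rank is $K^{N-1}$ (Sumi et al., 2018).

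This paper shows that anchors can pass both limits, and finds exactly where they stop. Let $N\ge3$ and $K\ge32^N$. For every $K\le R<K^{N-1}+K$, we construct a core whose decomposition is unique whenever the factor matrices are sufficiently close to separable. The factor matrices need have no zeros, and no sparsity is required of competing decompositions. The same construction gives a lower bound on expressivity: the model needs $R\ge K^{N-1}+K$ to contain every nonnegative Tucker tensor. An elementary argument shows that both results are tight.

## 2. Model and Main Result

**Notation.** A *cell* is an index $x=(x_1,\dots,x_N)$ of the core. A *line* is a set of $K$ cells along which one coordinate varies, and a *fiber* is the vector of entries on a line. A *box* is a product set of cells. A *square* is a box with two sides of size two and all others of size one. A *transversal* is a set of $K$ cells, any two of which differ in every coordinate. A matrix is *stochastic* if it is nonnegative and its columns sum to one.

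**The model.** Fix $I_n\ge K$ and $R\ge K$. Separable nnCANDELINC represents a tensor as
$$\widehat{\mathcal X}=[\![\mathcal G;A^{(1)},\dots,A^{(N)}]\!],\qquad \mathcal G=\sum_{r=1}^R g_r\,w_r^{(1)}\otimes\cdots\otimes w_r^{(N)}.\tag{1}$$
The matrices $A^{(n)}\in\mathbb R^{I_n\times K}$ and $W^{(n)}=[I_K\mid W_0^{(n)}]\in\mathbb R^{K\times R}$ are stochastic, and $w_r^{(n)}$ is the $r$th column of $W^{(n)}$. The nonzero vector $g\ge0$ is $\lambda\boldsymbol\gamma$ in the notation of Hood & Schein (2026). The first $K$ terms are the anchors.

A parameter $(g,A,W)$ is *unique* if every parameter with the same $R$ and $\widehat{\mathcal X}$ differs from it only by permutations of the terms and of the latent dimensions. The model is *complete* if it contains every nonzero nonnegative Tucker tensor with a $K\times\cdots\times K$ core.

We call $A$ *$\delta$-separable* if each column $k$ has a row $i$ with $A_{ik}>0$ and $\sum_{l\ne k}A_{il}\le\delta A_{ik}$. For every $\delta>0$, this class contains an open set of strictly positive stochastic matrices.

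**The construction.** From now on, $N\ge3$ and $K\ge32^N$. Index cells by $\mathbb Z_K^N$, let $\sigma(x)=\sum_nx_n$, and let $C=\{x:\sigma(x)=0\}$. The indicator of $C$ is a standard example of nonnegative rank $K^{N-1}$. We thicken each cell of $C$ into a cube of side four. Set
$$a_n=(2N+1)13^{n-1},\qquad B_n=\{0,a_n,4a_n,6a_n+1\},\qquad B=\prod_nB_n,\qquad S=\sigma(B).$$
With $s=(2N+1)13^N$, we have $S\subseteq[0,(s-1)/2]$ and $K\ge2s$.

The ten sums of two elements of $\{0,1,4,6\}$, repetition allowed, are distinct and less than 13. Dividing by $2N+1$ with remainder and reading the quotient in base 13 therefore gives, for $b,b',b'',b'''\in B$,
$$\sigma(b)+\sigma(b')=\sigma(b'')+\sigma(b''')\ \Longrightarrow\ \{b_n,b'_n\}=\{b''_n,b'''_n\}\text{ for all }n.\tag{2}$$
In particular, $\sigma$ is injective on $B$. Each cell $x$ of $\Omega=\sigma^{-1}(S)$ has unique *digits* $\beta(x)\in B$ with $\sigma(\beta(x))=\sigma(x)$. The $K^{N-1}$ *cubes* $c+B$, $c\in C$, partition $\Omega$. Every line has $4^N$ cells in $\Omega$, so it meets exactly $4^{N-1}$ cubes, in four cells each.

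The anchors occupy a transversal $D$. For $0\le k<K$, its $k$th cell is
$$(k+s,-k,k,-k,\dots)\ \text{ for even }N,\qquad (k+s,k,\rho(k),k,-k,\dots)\ \text{ for odd }N.$$
Here $\rho(k)=-2k$, except that $\rho(k)=1-2k$ when $K$ is even and $k\ge K/2$. Then $\sigma(D)\subseteq\{s,s+1\}$, so
$$\sigma(D)\cap(S+S-S)=\emptyset.\tag{3}$$
In particular, $D$ misses $\Omega$. In each mode, we give the *label* $k$ to the coordinate of the $k$th anchor. When indexed by labels, $D$ is the diagonal, as (1) requires.

Next choose real numbers $\alpha_{c,n,j}$ that are linearly independent over $\mathbb Q$. Let $\mathcal Q_c$ be the rank-one tensor equal to $\exp(\tau\sum_n\alpha_{c,n,x_n})$ on $c+B$ and zero elsewhere.

Let $D^+$ be the union of the lines that meet $D$, and call a cube *far* if it misses $D^+$. List the cubes with the far ones first, and let $C'\subseteq C$ index an initial segment of this list. We call these cubes *present*. With $\mathcal D$ the indicator of $D$, our core is
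$$\mathcal G=\mathcal D+\varepsilon\mathcal H,\qquad\mathcal H=\sum_{c\in C'}\mathcal Q_c.\tag{4}$$
We take $\tau$ sufficiently large, and then $\varepsilon>0$ sufficiently small. Normalizing the terms gives parameters $(g,W)$ with $g>0$ and $K+|C'|$ terms.

**Competing decompositions.** Another parameter with the same tensor will lead to a solution of
$$\sum_{r=1}^R\tilde g_r\,U^{(1)}\tilde w_r^{(1)}\otimes\cdots\otimes U^{(N)}\tilde w_r^{(N)}=\mathcal G.\tag{5}$$
Here $(\tilde g,\tilde W)$ satisfies the model's constraints, and each $U^{(n)}$ is a real $K\times K$ matrix with unit column sums. Reordering the anchors, or reordering the other terms, maps solutions to solutions. We call the reorderings of $(I,g,W)$ *trivial*.

**Lemma 2.1.** *For the core (4), if $C'\ne C$ and $R=K+|C'|$, every solution of (5) with all $U^{(n)}\ge0$ is trivial. If $C'=C$ and $R<K^{N-1}+K$, there is no solution with all $U^{(n)}\ge0$.*

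The proof uses a fractional covering bound (Karchmer et al., 1995) in which each term is compared with the entries of the tensor, as in Fawzi & Parrilo (2016). The difficulty is that the competitor may place its anchors on any transversal, and that a line covers as much of $\Omega$ as a cube does. Reweighting within each cube cancels the benefit of the anchors. A Fourier argument then shows that a single absent cube rules out every line.

**Lemma 2.2.** *For the core (4) with $R=K+|C'|$, the point $(I,g,W)$ is isolated among all solutions of (5).*

This is a first-order rigidity argument with sign constraints, of the kind developed for matrices by Krone & Kubjas (2021). The two lemmas give the main result.

**Theorem 2.3.** *Let $N\ge3$, $K\ge32^N$, $I_n\ge K$, and $R\ge K$.*

*(i) If $R<K^{N-1}+K$, there are $g>0$, $W$, and $\delta>0$, independent of the $I_n$, such that $(g,A,W)$ is unique whenever every $A^{(n)}$ is $\delta$-separable. Moreover, the model is not complete.*

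*(ii) If $R\ge K^{N-1}+K$, the model is complete and no parameter is unique.*

All proofs are in Appendix A. Near separability forces each $U^{(n)}$ to be nearly nonnegative. Lemma 2.1 then places the competitor near a trivial solution, and Lemma 2.2 makes the two equal.

**Remark 1.** Some lower bound on $K$ is needed. A nonnegative $2\times2$ matrix is the sum of a single nonnegative entry and a nonnegative matrix of rank at most one. For $K=2$, decompose one slice in this way, use the single entry as an anchor, and write the other slices as sums of fibers. The model is then already complete at $R=2^{N-1}+1$.

## 3. Scope of the Result

We first compare Theorem 2.3 with the parameter count, and then examine its condition on the factor matrices.

### 3.1. Fisher Information

The left side of (5) has $R(N(K-1)+1)$ free parameters and $K^N$ entries. At factor matrices of full column rank, the Jacobian $J$ of (1) therefore has nullity at least $R(N(K-1)+1)-K^N$. When this number is positive, the constant rank theorem shows that almost every parameter is nonunique. Thus special cores are unavoidable, and Theorem 2.3 cannot be made an almost-everywhere statement.

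For positive factor matrices, the Poisson Fisher information $J^\top\operatorname{diag}(\widehat{\mathcal X})^{-1}J$ has the same kernel as $J$. At $R=K^{N-1}+K-1$, the nullity bound is roughly $(N-1)K^N$, yet our parameters are globally identifiable. This is consistent with Rothenberg (1971), whose criterion concerns open parameter spaces. Here each null direction violates a constraint $W_0^{(n)}\ge0$.

### 3.2. Dense Factor Matrices

Suppose the columns of the $A^{(n)}$ are independent and uniform on the simplex, so that all entries are positive almost surely. Then the parameter in Theorem 2.3(i) is unique with probability at least $1-c_1e^{-c_2\min_nI_n}$, for positive constants depending on $N,K,R$.

To see this, write $A_{ik}=E_{ik}/\sum_{i'}E_{i'k}$ with independent standard exponentials. The matrix is $\delta$-separable if all column sums of $E$ lie in $[I_n/2,2I_n]$ and each $k$ has a row with $\sum_{l\ne k}E_{il}\le\delta E_{ik}/4$. Both conditions fail with probability exponentially small in $I_n$, by Chernoff's bound and by independence of the rows. We do not estimate $\delta$, so this is a statement about tall factor matrices.

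At high ranks, no core makes the failure probability zero.

**Proposition 3.1.** *Let $N\ge3$, $K\ge32^N$, $I_n\ge K$, and $R\ge\frac34K^{N-1}$. For every $(g,W)$, there is a nonempty open set of stochastic factor matrices for which $(g,A,W)$ is not unique.*

## 4. Conclusion

For $N\ge3$ and $K\ge32^N$, separable nnCANDELINC has a unique decomposition at precisely those ranks where it is not complete. For suitable cores and nearly separable factors, the anchors identify decompositions that are too long to be unique as CP decompositions. It remains open how small $K$ can be, what the threshold is for unequal core dimensions, and how large $\delta$ can be taken.

## References

Agterberg, J. and Zhang, A. R. Estimating higher-order mixed memberships via the $\ell_{2,\infty}$ tensor perturbation bound. *J. Amer. Statist. Assoc.*, 120, 2025.

Alexandrov, B., DeSantis, D. F., Manzini, G., and Skau, E. W. Nonnegative canonical tensor decomposition with linear constraints: nnCANDELINC. *Numer. Linear Algebra Appl.*, 29, 2022.

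Blekherman, G. and Teitler, Z. On maximum, typical and generic ranks. *Math. Ann.*, 362, 2015.

Fawzi, H. and Parrilo, P. A. Self-scaled bounds for atomic cone ranks: applications to nonnegative rank and cp-rank. *Math. Program.*, 158, 2016.

Hood, J. and Schein, A. Separable nonnegative CANDELINC: A latent anchor approach to identifiable nonnegative Tucker decomposition. Preprint, 2026.

Karchmer, M., Kushilevitz, E., and Nisan, N. Fractional covers and communication complexity. *SIAM J. Discrete Math.*, 8, 1995.

Kiers, H. A. L., ten Berge, J. M. F., and Rocci, R. Uniqueness of three-mode factor models with sparse cores: The 3×3×3 case. *Psychometrika*, 62, 1997.

Kővári, T., Sós, V. T., and Turán, P. On a problem of K. Zarankiewicz. *Colloq. Math.*, 3, 1954.

Krone, R. and Kubjas, K. Uniqueness of nonnegative matrix factorizations by rigidity theory. *SIAM J. Matrix Anal. Appl.*, 42, 2021.

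Kruskal, J. B. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.*, 18, 1977.

Lickteig, T. Typical tensorial rank. *Linear Algebra Appl.*, 69, 1985.

Lovitz, B. and Petrov, F. A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma*, 11, 2023.

Massarenti, A. and Mella, M. Bronowski's conjecture and the identifiability of projective varieties. arXiv:2210.13524, 2024 version.

Qi, Y., Comon, P., and Lim, L.-H. Semialgebraic geometry of nonnegative tensor rank. *SIAM J. Matrix Anal. Appl.*, 37, 2016.

Rothenberg, T. J. Identification in parametric models. *Econometrica*, 39, 1971.

Saha, S., Barbarino, G., and Gillis, N. Identifiability of nonnegative Tucker decompositions, Part I: Theory. *SIAM J. Matrix Anal. Appl.*, 47, 2026.

Sumi, T., Miyazaki, M., and Sakata, T. Maximal and typical nonnegative ranks of nonnegative tensors. arXiv:1801.04086, 2018.

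Wang, H. and Yuan, M. Identifiability of nonnegative tensor decompositions via positive scattering. arXiv:2609.11606, 2026a.

Wang, H. and Yuan, M. Structure and exact certification of nonnegative tensor decompositions. arXiv:2610.32787, 2026b.

## A. Proofs

Write $[t]_m$ for the element of $\mathbb Z_K^N$ with $t$ in coordinate $m$ and zero elsewhere.

We first fix $\tau$. Call a square *split* if it lies in $\operatorname{supp}\mathcal H$ and meets more than one cube. Its *cross ratio* is the product of $\mathcal H$ over one diagonal divided by the product over the other. A cube that meets a split square does so in one cell or in two adjacent cells. Its contribution to the log cross ratio is $\pm\tau\sum_n\alpha_{c,n,x_n}$ or $\pm\tau(\alpha_{c,n,j}-\alpha_{c,n,j'})$ with $j\ne j'$. By rational independence, the total is a nonzero multiple of $\tau$. We take $\tau$ so large that every split square has cross ratio outside $[K^{-2N},K^{2N}]$.

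**Lemma A.1.** *Let $h=\sum_nf_n$, where $f_n:\mathbb Z_K^N\to\mathbb R$ does not depend on $x_n$. If $h$ is constant on each cube $c+B$, $c\in C$, then it is constant on $\Omega$.*

*Proof.* Let $t(c)$ be the value on $c+B$, and let $\omega=e^{2\pi i/K}$. Every nontrivial character of $C$ has the form $c\mapsto\omega^{\xi\cdot c}$, where the coordinates of $\xi\in\mathbb Z_K^N$ are not all equal. It suffices to show that $\hat t=\sum_c\omega^{-\xi\cdot c}t(c)$ vanishes for each such $\xi$.

Put $\hat f_n(x)=\sum_{c\in C}\omega^{-\xi\cdot c}f_n(x+c)$. This function does not depend on $x_n$, and $\hat f_n(c)=\omega^{\xi\cdot c}\hat f_n(0)$ on $C$. Taking $c=x-[\sigma(x)]_n$ gives $\hat f_n(x)=\hat f_n(0)\prod_m\omega^{(\xi_m-\xi_n)x_m}$. Restricting to $x\in B$ yields
$$\hat t\;\mathbf 1^{\otimes N}=\sum_n\hat f_n(0)\bigotimes_m v_m(\xi_m-\xi_n),\qquad v_m(\eta)=(\omega^{\eta b})_{b\in B_m}.\tag{6}$$
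Since $B_m$ contains $0$, $a_m$, and $6a_m+1$, the vector $v_m(\eta)$ is proportional to $\mathbf 1$ only when $\eta=0$.

Choose modes $m_1,\dots,m_q$ at which $\xi$ takes its $q\ge2$ distinct values, and set $m_{q+1}=m_1$. In every mode, apply a linear functional that sends $\mathbf 1$ to one. In mode $m_{i+1}$, choose it to vanish on $v_{m_{i+1}}(\xi_{m_{i+1}}-\xi_{m_i})$. Every term on the right of (6) vanishes, so $\hat t=0$. □

**Lemma A.2.** *Let $D'$ be a transversal and $p\le|C'|$. Let $\mathcal P_1,\dots,\mathcal P_p$ be nonnegative tensors of rank at most one such that $\sum_i\mathcal P_i\le\mathcal G$, with equality outside $D'$. Then $p=|C'|$. If $C'\ne C$, then also $D'=D$, and the $\mathcal P_i$ are the tensors $\varepsilon\mathcal Q_c$, $c\in C'$.*

*Proof.* **i. Supports.** The support $E$ of $\mathcal P_i$ is a box in $\Omega\cup D$. Suppose it is not contained in a line. If it contained $d\in D$, it would contain a square with corner $d$. The other three corners share a coordinate with $d$, so they lie in $\Omega$. This gives $\sigma(d)\in S+S-S$, contradicting (3). Hence $E\subseteq\Omega$.

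Fix $x\in E$. Say that mode $m$ *moves* digit $j$ if $\beta_j(x')\ne\beta_j(x)$ for some $x'\in E$ that differs from $x$ only in mode $m$. If $x'$ and $x''$ arise in this way from different modes, then (2), applied to the square they span with $x$, gives $\beta_j(x)\in\{\beta_j(x'),\beta_j(x'')\}$. So at most one mode moves digit $j$. Call it $\pi(j)$, choosing arbitrarily if there is none.

For $z\in E$, let $x'$ be $x$ with its $m$th coordinate replaced by $z_m$. Then $z_m-x_m=\sum_{j:\pi(j)=m}(\beta_j(x')-\beta_j(x))$. Consequently,
$$E\subseteq\Big\{c+\sum_j[b_j]_{\pi(j)}:b\in B\Big\},\qquad c=x-\sum_j[\beta_j(x)]_{\pi(j)}\in C.\tag{7}$$
The map $\pi$ is not constant, because $E$ is not contained in a line. If $\pi$ is the identity, the box (7) is a cube. Otherwise we call it *twisted*.

**ii. A cover.** Let $\Omega'=\operatorname{supp}\mathcal H\setminus D'$ and
$$T_i=\{x\in\Omega':\mathcal P_i(x)\ge K^{-N}\mathcal G(x)\}.$$
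These sets cover $\Omega'$, since $p\le K^N$. No $T_i$ contains a split square. Indeed, on such a square $\mathcal P_i$ would have cross ratio one while $K^{-N}\le\mathcal P_i/\mathcal G\le1$, contrary to the choice of $\tau$.

Suppose $\mathcal P_i$ is supported in a twisted box. Choose $j$ with $\pi(j)\ne j$, and $j'$ with $\pi(j')\ne\pi(j)$. Fixing the other digits partitions (7) into $4\times4$ grids. The cell with digits $b$ lies in the cube indexed by $c+\sum_l([b_l]_{\pi(l)}-[b_l]_l)$, which changes when $b_j$ alone changes. Thus $T_i$ contains no square of any grid.

We now use the count of Kővári et al. (1954). Ten cells of a grid give at least $3+3+1+1=8$ pairs within rows. There are only six pairs of columns, so ten cells contain a square. Hence $|T_i|\le\frac9{16}4^N$.

**iii. Weights.** Fix a present cube and let $Z$ be its intersection with $D'$, so $|Z|\le4$. With $\operatorname{dist}$ the Hamming distance, define on this cube
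$$y(x)=4^{-N}\Big(1-\frac1\kappa\sum_{z\in Z}(-\tfrac13)^{\operatorname{dist}(x,z)}\Big),\qquad\kappa=1+(|Z|-1)(-\tfrac13)^N\ge\tfrac89.$$
Set $y=0$ outside the present cubes.

Distinct cells of $Z$ are at distance $N$, so $y=0$ on $Z$. If $x\notin Z$, at most one cell of $Z$ is at distance one from $x$. The negative summands then total at least $-\frac13-\frac3{27}=-\frac49$, and the positive ones at most $\frac49$. Therefore
$$\tfrac12\,4^{-N}\le y\le\tfrac32\,4^{-N}\quad\text{on }\Omega'.$$
Each function $(-\frac13)^{\operatorname{dist}(\cdot,z)}$ sums to zero over the four cells in which a line meets the cube. So a present cube has weight one, and it gives weight $4^{1-N}$ to each line that meets it.

It follows that a line has weight at most one, with equality only if it meets no absent cube. In the twisted case, $y(T_i)\le\frac32\cdot\frac9{16}<1$. Thus
$$|C'|=y(\Omega')\le\sum_iy(T_i)\le p\le|C'|.$$
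Equality holds throughout. Hence $p=|C'|$, the $T_i$ partition $\Omega'$, and each $\mathcal P_i$ is of one of two types:

- It is supported in a present cube, and $T_i$ is that cube minus $D'$.
- It is supported in a line $L_i$ that meets no absent cube, and $T_i=L_i\cap\Omega'$.

**iv. No lines.** Assume $C'\ne C$, and let $h(x)$ count the lines $L_i$ through $x$. On absent cubes, $h=0$. On a present cube minus $Z$, the function $h$ is identically zero if the cube carries a term of the first type, and identically one otherwise.

The same value is taken at each $z\in Z$. To see this, choose $z'\notin Z$ in the cube that differs from $z$ in every coordinate. The box $\prod_n\{z_n,z_n'\}$ meets $Z$ only at $z$. Each line meets this box in no cells or in two adjacent cells. So the alternating sum of $h$ over the box vanishes, which forces $h(z)$ to equal the common value at its other cells.

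By Lemma A.1, $h$ is constant on $\Omega$, and an absent cube shows that the constant is zero. Every line meets $\Omega$, so all terms are of the first type. Their sum vanishes on $D$, where $\mathcal G=1$. Hence $D'=D$, and each term equals $\varepsilon\mathcal Q_c$ on its cube. □

**Proof of Lemma 2.1.**

Fix a mode $n$ and $j\ne k$ in $\mathbb Z_K$. We claim that $\mathcal G$ has a mode-$n$ fiber $f$ with $f_k>0=f_j$ whose direction does not depend on $\varepsilon$. If all present cubes are far, take the fiber through the anchor with $n$th coordinate $k$.

Otherwise, all far cubes are present. Since $0\in S\subseteq[0,K/2)$, no nonzero translation preserves $S$. Choose $b\in B$ with $\sigma(b)+j-k\notin S$. There are $K^{N-2}$ elements $c\in C$ with $c_n=k-b_n$.

If such a cube is not far, then $c+b'=d+[\sigma(b')-\sigma(d)]_m$ for some $b'\in B$, $d\in D$, and mode $m$. This leaves at most $2N4^N$ values of $c-d$. Each value determines $d_n$, hence $d$, hence $c$. Since $K^{N-2}>2N4^N$, one of these cubes is far. The mode-$n$ line through its cell $c+b$ misses $D$ and carries the required fiber.

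Now take a solution of (5) with all $U^{(n)}\ge0$, and write $U=U^{(n)}$. Every mode-$n$ fiber of $\mathcal G$ is a nonnegative combination of the columns of $U$. The fibers through the anchors are $e_k+O(\varepsilon)$, and $U$ is stochastic. So each $e_k$ is within $O(\varepsilon)$ of a column, and $U=I+O(\varepsilon)$ after permuting columns. The constants do not depend on the solution.

For the normalized fiber $f$ above, $v=U^{-1}f$ is nonnegative, and $v_k=f_k+O(\varepsilon)>0$ for small $\varepsilon$. Then $0=f_j\ge U_{jk}v_k$ forces $U_{jk}=0$. Thus every $U^{(n)}$ is a permutation matrix.

The first $K$ terms of (5) are therefore supported on the cells of a transversal $D'$. Apply Lemma A.2 to the other $R-K$ terms. If $C'=C$, it excludes $R-K<K^{N-1}$. If $C'\ne C$, it identifies these terms and gives $D'=D$. The anchor weights must then equal one, so the solution is trivial. □

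**Proof of Lemma 2.2.**

Suppose other solutions converge to $(I,g,W)$. A subsequence of their normalized differences from this point converges to a nonzero direction, which we write as $(\varepsilon Y,\varepsilon\dot g,\dot W)$. The triple $(Y,\dot g,\dot W)$ lies in a closed cone that does not depend on $\varepsilon$: all columns of $Y^{(n)}$ and $\dot W^{(n)}$ sum to zero, the anchor columns of $\dot W^{(n)}$ vanish, and $\dot W\ge0$ wherever $W=0$.

Write $Y\cdot\mathcal T$ for the sum over $n$ of $\mathcal T$ multiplied by $Y^{(n)}$ in mode $n$, and let $\nu_c=\|\mathcal Q_c\|_1$. Differentiating (5) and dividing by $\varepsilon$ gives
$$\mathcal L+\sum_{c\in C'}\dot{\mathcal Q}_c+\varepsilon\,Y\cdot\mathcal H=0.\tag{8}$$
Here, with anchors indexed by labels,
$$\mathcal L=\sum_k\dot g_ke_k^{\otimes N}+Y\cdot\mathcal D,\qquad\dot{\mathcal Q}_c=\dot g_c\bigotimes_nw_c^{(n)}+\nu_c\sum_nw_c^{(1)}\otimes\cdots\otimes\dot w_c^{(n)}\otimes\cdots\otimes w_c^{(N)}.$$
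We show that at $\varepsilon=0$, the only solution of (8) in the cone is zero. Compactness of the cone's unit sphere then gives the same conclusion for small $\varepsilon$, a contradiction.

Note that $\mathcal L$ is supported on $D^+$, and that $\dot{\mathcal Q}_c\ge0$ outside $c+B$. Also, a cell whose coordinates carry three distinct labels lies outside $D^+$.

**i. No term leaves its cube.** Fix $c\in C'$, a mode $n$, and $j\notin c_n+B_n$. Consider the set
$$F=\{c+b+[j-c_n]_n:b\in B,\ b_n=0\}.$$
We claim that all cells of $F\cap\Omega$ agree in some mode $m\ne n$. If there is such a cell $x$, with parameter $b$, then $\beta_m(x)\ne b_m$ for some $m\ne n$, since otherwise $j-c_n=\beta_n(x)\in B_n$. Any other such cell $x'$, with parameter $b'$, satisfies
$$\sigma(\beta(x))+\sigma(b')=\sigma(\beta(x'))+\sigma(b).$$
By (2), $b'_m=b_m$, which proves the claim.

Of the four coordinates available in mode $m$, choose one that avoids this common value and whose label differs from that of $j$. In a third mode, choose a coordinate with a third label. This gives a cell of $F$ outside $\Omega\cup D^+$. At that cell, (8) is a sum of nonnegative terms, one of which is a positive multiple of $\dot w_c^{(n)}(j)$. So $\dot w_c^{(n)}(j)=0$.

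**ii. No term moves within its cube.** Each $\dot{\mathcal Q}_c$ is now supported in its own cube, so by (8) it vanishes outside $D^+$. On the cube,
$$\frac{\dot{\mathcal Q}_c(x)}{\mathcal Q_c(x)}=\frac{\dot g_c}{\nu_c}+\sum_n\frac{\dot w_c^{(n)}(x_n)}{w_c^{(n)}(x_n)}.$$
Fix $j,j'\in c_n+B_n$. In two other modes, choose coordinates of the cube whose labels differ from each other and from those of $j$ and $j'$. Four choices per mode suffice. We obtain two cells outside $D^+$ that differ only in mode $n$, so $\dot w_c^{(n)}/w_c^{(n)}$ takes the same value at $j$ and $j'$. Since $\dot w_c^{(n)}$ sums to zero, it vanishes. Then $\dot g_c=0$ as well.

**iii. No anchor moves.** We are left with $\mathcal L=0$. For $j\ne k$, the entry of $\mathcal L$ with label $j$ in mode $n$ and label $k$ elsewhere is $Y^{(n)}_{jk}$, because $N\ge3$. So each $Y^{(n)}$ is diagonal, and its zero column sums make it zero. Finally, $\dot g_k=0$. □

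**Proof of Theorem 2.3.**

**i.** Use (4) with $|C'|=R-K$. For small $\varepsilon$, the $K$ fibers through the anchors in each mode are linearly independent. Let each $A^{(n)}$ be $\delta$-separable with $\delta\le1/(2K)$. It has full column rank, since it contains a strictly diagonally dominant $K\times K$ submatrix. Hence the mode-$n$ fibers of $\widehat{\mathcal X}$ span the column space of $A^{(n)}$.

If $(\tilde g,\tilde A,\tilde W)$ gives the same tensor, the $K$ columns of $\tilde A^{(n)}$ must span this space. So $\tilde A^{(n)}=A^{(n)}U^{(n)}$, where $U^{(n)}$ has unit column sums. Applying left inverses of the $A^{(n)}$ gives (5).

For a column $u$ of $U^{(n)}$, the inequality $A^{(n)}u\ge0$ implies $u_k\ge-\delta\|u\|_\infty$ for all $k$. The entry of largest magnitude is therefore positive, and
$$1=\sum_ku_k\ge(1-K\delta)\|u\|_\infty.$$
All entries of $U^{(n)}$ thus lie in $[-2\delta,2]$. Also, $\sum_r\tilde g_r=\sum_rg_r$.

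Suppose that (5) had nontrivial solutions within these bounds for a sequence $\delta\to0$. A subsequence would converge to a solution with all $U^{(n)}\ge0$, which is trivial by Lemma 2.1. After one fixed reordering, nontrivial solutions would converge to $(I,g,W)$, contradicting Lemma 2.2. So for some $\delta>0$, depending only on the core, every such solution is trivial. This proves uniqueness.

For incompleteness, use (4) with $C'=C$, and let each $A^{(n)}$ be the identity followed by zero rows. A representation of this Tucker tensor would give, as above, a solution of (5) with all $U^{(n)}\ge0$. Lemma 2.1 excludes this.

**ii.** Take any nonzero nonnegative Tucker tensor, and normalize its factor matrices to be stochastic. Permute their columns so that the first diagonal entry of the core is positive. Give the first anchor any weight $t$ between zero and this entry, and give the other anchors weight zero. The remainder of the core is the sum of its $K^{N-1}$ mode-one fibers, each a nonnegative tensor of rank at most one. After padding with zero weights, we have a parameter with $R$ terms, so the model is complete.

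Varying $t$ gives infinitely many parameters with the same tensor. A parameter has only finitely many permutations, so none is unique. □

**Proof of Proposition 3.1.**

Let $\mathcal G$ be the core of $(g,W)$. It suffices to find solutions of (5) with infinitely many different matrices $U^{(1)}$. Indeed, fix one in which $U^{(1)}$ is not a permutation matrix. Every stochastic $A^{(n)}$ of full column rank close to $\mathbf 1\mathbf 1^\top/I_n$ satisfies $A^{(n)}U^{(n)}>0$, which gives an inequivalent parameter. In finding these solutions we may assume $\mathcal G>0$, by multiplying each mode by an invertible positive stochastic matrix.

Lickteig (1985) proved that a generic complex $K\times K\times K$ tensor has rank $\lceil K^3/(3K-2)\rceil$ for $K\ne3$. Apply this to each order-three slice, and put $r=K^{N-3}\lceil K^3/(3K-2)\rceil$. The polynomial map that sums $r$ rank-one tensors is then dominant, so its derivative is surjective at a generic real point. Choose such a point whose factors all have nonzero sums. The map has a continuous right inverse near the image $\mathcal T_0$ of this point.

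Following Blekherman & Teitler (2015), write $\mathcal T=\eta^{-1}((\mathcal T_0+\eta\mathcal T)-\mathcal T_0)$ for a small fixed $\eta>0$. Every $\mathcal T$ near $\mathcal G$ then has the form
$$\mathcal T=\sum_{i=1}^{2r}z_i\otimes\mathcal V_i,\qquad\mathcal V_i=v_i^{(2)}\otimes\cdots\otimes v_i^{(N)},$$
with uniformly bounded real factors and with each $v_i^{(n)}$ summing to one.

Let $\bar z_i=z_i-(\mathbf 1^\top z_i)e_1$, and let $\mathcal T'>0$ be the sum of $\mathcal T$ over mode one. For $\zeta>0$,
$$\mathcal T=\sum_{i=1}^{2r}\zeta\,(e_1+\bar z_i/\zeta)\otimes\mathcal V_i+e_1\otimes\Big(\mathcal T'-\zeta\sum_i\mathcal V_i\Big).$$
For a small fixed $\zeta$, the last tensor is nonnegative and is a sum of $K^{N-2}$ fibers. So every $\mathcal T$ near $\mathcal G$ is a nonnegative combination of $2r+K^{N-2}$ products whose factors lie in a fixed bounded subset of $\{v:\mathbf 1^\top v=1\}$.

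Let the columns $u_k$ of $U$ be the vertices of any simplex in this hyperplane that contains the bounded set. There are infinitely many choices. Applying the decomposition above to $\mathcal T=\mathcal G-t\sum_ku_k^{\otimes N}$, for small $t>0$, solves (5) with $U^{(n)}=U$ for all $n$. The number of terms used is
$$2r+K^{N-2}+K\le\tfrac23K^{N-1}+4K^{N-2}\le R,$$
and any remaining terms receive weight zero. □
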